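# Dependent Rounding and Broadcast Scheduling: Short Proofs for the Bipartite Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give self-contained proofs of the four theorems of Doerr, Künnemann and Wahlström on bipartite dependent rounding.

Two of them concern offline weighted broadcast scheduling: a deterministic 3/4-approximation for throughput, and a deterministic 2-speed 1-approximation for average delay. We derive both from one rule. Each request is represented by an interval and assigned to the window of a fixed grid that contains its midpoint. Windows are then matched to time slots. No random shift, pessimistic estimator or analysis of delay distributions is needed. The running times are polynomial in the input size and the time horizon.

The other two theorems concern the hybrid rounding algorithm and derandomization, for nonnegative linear constraints on the edges at a single vertex. We prove these by a compact form of a known concavity argument, assuming unit-cost exact arithmetic.

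## 1 Introduction

Randomized rounding [15] turns a vector $x\in[0,1]^E$ into a random binary vector with expectation $x$. If the coordinates are rounded independently, Chernoff bounds control linear functions of the result, and pessimistic estimators [14] achieve the same bounds deterministically. Independent rounding does not, however, preserve constraints that must hold exactly.

### 1.1 Dependent Randomized Rounding

For edge weights of a bipartite graph, the pipage rounding of Ageev and Sviridenko [1] preserves all weighted degrees up to rounding. Gandhi, Khuller, Parthasarathy and Srinivasan [9] randomized it and proved negative correlation at each vertex. As applications, they obtained randomized algorithms for broadcast scheduling. Doerr [6] gave a rounding method that works one binary digit at a time.

Doerr, Künnemann and Wahlström [7] state four theorems. Their Theorem 2.1 analyzes a hybrid of the two methods, relying on the correlation proof in [9]. Their Theorem 2.2 derandomizes the methods and is stated without proof. Their Theorems 4.1 and 4.2 give deterministic versions of the broadcast algorithms. Im and Sviridenko [11] later improved the throughput ratio by a more involved rounding.

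### 1.2 This Work

Since [7] does not single out one theorem as its main result, we prove all four. The new argument is for the two broadcast theorems, which [7] proves separately.

- For throughput, [7] optimizes a piecewise linear function to choose a shift for each page, and then guides pipage rounding by a nonlinear estimator. We use two fixed shifts, common to all pages, and solve one matching problem for each.
- For delay, [7] redistributes probability mass among three windows, constructs a worst-case delay distribution, and bounds its cost by linear functions. We obtain the result as a corollary of the throughput argument.

The linear programs and the window construction come from [9]. Crediting a request to just one of its windows is also present in [7, 9]. Matching unit-size pieces of a fractional solution goes back at least to Shmoys and Tardos [17]. From memory, slicing time-dependent profits into interval requests and 2-speed guarantees for throughput occur in [3, 4], and we claim neither as new. Our contribution is the midpoint rule and the two inequalities (3.1), which yield both theorems at once. We have not found this argument elsewhere.

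For the two rounding theorems, we claim a short, complete proof but no new idea. The concavity used in Section 2 underlies [1, 9] and Lemma 4.1 of Chekuri, Vondrák and Zenklusen [5]. Harvey and Olver [10] apply it directly to pessimistic estimators, as we do. The survey of Doerr and Wahlström [8], of which we could consult only the abstract, also gives a unified correctness proof for dependent rounding and discusses broadcast scheduling.

Sections 2 and 3 can be read independently.

## 2 Algorithms for the Bipartite Edge Weight Rounding Problem

Let $G=(V,E)$ be bipartite, with $n$ vertices, $m$ edges and no isolated vertices. Let $x\in[0,1]^E$. Write $E_v$ for the set of edges at $v$, and put $d_x(v)=\sum_{e\in E_v}x_e$. A *rounding* of $x$ is a vector $y\in\{0,1\}^E$ that agrees with $x$ on its integral coordinates and satisfies $\lfloor d_x(v)\rfloor\le d_y(v)\le\lceil d_x(v)\rceil$ for all $v$.

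**Pipage rounding.** Take a simple cycle or path of edges with fractional weights. Let $z$ be alternately $+1$ and $-1$ along it, and zero elsewhere. A *step* replaces $x$ by $x+\varepsilon z$, where $\varepsilon$ is one of two values $\varepsilon_-<0<\varepsilon_+$ that keep $x$ in $[0,1]^E$. The step is *full* if both values are as large in modulus as possible. A full step makes some weight integral.

A *pipage algorithm* reaches an integral vector $y$ in a bounded number of steps. In its *randomized* version, the two values are given the probabilities for which $\mathbb E\varepsilon=0$. Hence $\Pr(y_e=1)=x_e$ for every edge.

Call $\prod_{e\in E_v}\varphi_e(x_e)$ a *star product* if the $\varphi_e$ are affine, nonnegative on $[0,1]$, and either all nondecreasing or all nonincreasing.

**Lemma 2.1.** *Let $U$ be a nonnegative linear combination of star products. A randomized pipage algorithm satisfies $\mathbb E\,U(y)\le U(x)$. If each step instead chooses the value of $\varepsilon$ that gives the smaller value of $U$, then $U(y)\le U(x)$.*

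*Proof.* At any vertex, $z$ has at most one entry $+1$ and at most one entry $-1$. A star product evaluated at $x+\varepsilon z$ therefore has the form

$$Q\,(p+\alpha\varepsilon)(q-\beta\varepsilon),\qquad Q\ge0,\quad \alpha\beta\ge0,$$

where an absent factor is taken to be $1$. The coefficient of $\varepsilon^2$ is nonpositive, so $U(x+\varepsilon z)$ is concave in $\varepsilon$. Its mean over the two choices is thus at most $U(x)$, and so is the smaller of its two values. Induct over the steps. ∎

For $S\subseteq E_v$, the star products $\prod_{e\in S}x_e$ and $\prod_{e\in S}(1-x_e)$ give negative correlation:

$$\mathbb E\prod_{e\in S}y_e\le\prod_{e\in S}x_e,\qquad \mathbb E\prod_{e\in S}(1-y_e)\le\prod_{e\in S}(1-x_e).\tag{2.1}$$

For $a\in\mathbb R_{\ge0}^{E_v}$, $b\in\mathbb R$ and $\lambda\ne0$, the classical pessimistic estimator is

$$\Psi(x)=e^{-\lambda b}\prod_{f\in E_v}\bigl(1-x_f+x_f e^{\lambda a_f}\bigr).$$

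It is a positive multiple of a star product, and $\Psi(y)=e^{\lambda(a\cdot y-b)}$ for binary $y$. Lemma 2.1 and Markov's inequality give

$$\Pr\bigl(\lambda(a\cdot y-b)\ge0\bigr)\le\Psi(x).\tag{2.2}$$

The right side is exactly the exponential-moment bound for independent rounding. So the Chernoff–Hoeffding bounds carry over unchanged, for the upper tail ($\lambda>0$) and the lower tail ($\lambda<0$).

### 2.1 The Edge-based Approach

The algorithm of [9] takes full steps in the graph of fractional edges, along a cycle or a path between two leaves. It needs at most $m$ steps. A weighted degree changes only at an end of the path. Such a vertex has just one fractional edge, so its degree stays between its floor and its ceiling. The output is therefore a rounding.

### 2.2 The Bit-wise Approach

The *length* of a weight $x_e$ is the least $j\ge0$ with $2^jx_e\in\mathbb Z$. For this algorithm and the next, assume that all lengths are at most $\ell$, where $\ell\ge1$. Let $j\ge1$ be the largest current length, and let $G_j$ be the graph of edges of length $j$. Their weights are odd multiples of $2^{-j}$.

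The algorithm of [6] steps along a cycle or leaf-to-leaf path of $G_j$, with $\varepsilon_\pm=\pm2^{-j}$. Every changed weight gets shorter, so there are at most $m\ell$ steps. The weighted degree of a leaf of $G_j$ is an odd multiple of $2^{-j}$, so it stays between its floor and its ceiling. The output is again a rounding.

### 2.3 A Hybrid Approach

The algorithm of [7] first makes all weighted degrees integral. Add one vertex to each side of $G$. Join each old vertex $v$ to the new vertex on the opposite side, with weight $\lceil d_x(v)\rceil-d_x(v)$. Both new vertices now have degree congruent to $-\sum_{e\in E}x_e$ modulo $1$, so one edge between them makes both degrees integral. All new weights lie in $[0,1)$ and have length at most $\ell$.

The algorithm then takes full steps along cycles of $G_j$ until all weights are integral. Finally, it discards the new edges.

We charge unit time for a biased coin flip and for arithmetic and bit operations on words of $O(\ell+\log n)$ bits, including locating the lowest set bit.

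**Theorem 2.2** ([7, Theorem 2.1]). *If all weights have length at most $\ell$, the hybrid algorithm computes a rounding $y$ with $\mathbb Ey=x$ in time $O(m\min\{n,\ell\})$. At every vertex, it satisfies the same bounds (2.1) and (2.2) as the edge-based and bit-wise algorithms.*

*Proof.* Steps along cycles preserve all weighted degrees. The degree of $v$ in $G_j$ has the parity of $2^jd_x(v)$, which is even. Thus $G_j$ decomposes into edge-disjoint simple cycles.

In a full step on such a cycle, $|\varepsilon|$ is the distance of one of its weights from $0$ or $1$. This is an odd multiple of $2^{-j}$. So every weight on the cycle gets shorter, and one becomes integral. There are therefore at most $m+n+1=O(m)$ steps, each on at most $n+2$ edges, and each edge takes part in at most $\ell$ steps. The cycles have $O(m\min\{n,\ell\})$ edges in total.

This also bounds the running time. Keep the edges in buckets by length, with a bit mask identifying the next nonempty bucket. Decompose each $G_j$ in time linear in its number of edges, by walking along unused edges and cutting off a cycle whenever a vertex repeats. After the step on a cycle, move its edges to their new buckets.

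Discarding the new edges leaves $v$ with degree $\lceil d_x(v)\rceil$ or one less, where $x$ is the input vector. If $d_x(v)$ is integral, the discarded edge has weight zero throughout. Hence $y$ is a rounding. The probabilistic claims were proved above for every randomized pipage algorithm. ∎

### 2.4 Derandomization

Consider finitely many constraints $(a_i,b_i,\lambda_i)$, where each $a_i$ is nonnegative and supported on the edges at one vertex. Let $\Psi_i$ be their estimators, and put $U=\sum_i\Psi_i$. The condition $U(x)<1$ says that Chernoff's method and the union bound give independent rounding a positive probability of meeting all constraints. We assume that $U$ is evaluated exactly.

**Theorem 2.3** ([7, Theorem 2.2]). *Suppose $U(x)<1$. Each of the three algorithms, with its coin flips replaced by two evaluations of $U$ per step, deterministically finds a rounding $y$ with $\lambda_i(a_i\cdot y-b_i)<0$ for all $i$.*

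*Proof.* Always choose the smaller value of $U$. The output is a rounding whichever choices are made. By Lemma 2.1, $e^{\lambda_i(a_i\cdot y-b_i)}\le U(y)\le U(x)<1$. ∎

## 3 Broadcast Scheduling

There is a set $P$ of pages, and there are time slots $1,\dots,T$. A *$c$-speed schedule* broadcasts at most $c$ pages in each slot. A request $r$ has a page $p_r$, a rational weight $w_r\ge0$, and an interval $I_r$ of slots. It is satisfied if $p_r$ is broadcast during $I_r$. The *throughput* is the total weight of the satisfied requests. As with the time-indexed linear programs of [7, 9], polynomial time means polynomial in $T$ and the input size.

We use one classical fact [13, 16]. In a bipartite graph with nonnegative edge profits, a matching of maximum profit can be found in polynomial time. Its profit is at least that of any *fractional matching*, that is, any nonnegative edge vector whose sum at each vertex is at most one.

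### 3.1 Description of the Algorithm

A *fractional schedule* consists of numbers $y_t^p\ge0$ with $\sum_p y_t^p\le1$ for every $t$. Put

$$u_r=\min\Bigl\{1,\sum_{t\in I_r}y_t^{p_r}\Bigr\},\qquad \operatorname{val}(y)=\sum_r w_ru_r.$$

Maximizing $\operatorname{val}$ is a linear program, and its optimum is at least the throughput of every 1-speed schedule. Fix a rational $y$, and ignore requests with $u_r=0$.

Give each page $p$ its own copy of the real line. Starting at $0$, lay out consecutive intervals $J_1^p,\dots,J_T^p$ of lengths $y_1^p,\dots,y_T^p$. Represent request $r$ by the initial segment $K_r$ of length $u_r$ of the interval $\bigcup_{t\in I_r}J_t^{p_r}$.

Now cut all lines into half-open *windows* along a grid of spacing $1/c$, where $c\in\{1,2\}$. Assign request $r$ to the window $W_r$ that contains the midpoint of $K_r$. We write $|\cdot|$ for length.

**Lemma 3.1.** *One maximum-profit matching yields a $c$-speed schedule with throughput at least $c\sum_r w_r|K_r\cap W_r|$.*

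*Proof.* Form a complete bipartite graph with the assigned windows on one side and $c$ copies of every slot on the other. Give an edge between a window $W$ and a copy of slot $t$ the profit

$$\sum_{r:\;W_r=W,\ t\in I_r}w_r.$$

A matching defines a $c$-speed schedule: broadcast the page of each matched window in its slot. A request contributes profit only through its own window, hence at most once, and only if it is satisfied. So the throughput is at least the profit.

Put the value $|W\cap J_t^p|$ on each edge between a window $W$ of page $p$ and a copy of slot $t$. These values sum to at most $c|W|=1$ at a window, and to at most $\sum_p y_t^p\le1$ at a slot copy. They thus form a fractional matching, whose profit is

$$c\sum_r w_r\sum_{t\in I_r}|W_r\cap J_t^{p_r}|\;\ge\;c\sum_r w_r|K_r\cap W_r|.$$

A maximum-profit matching does at least as well. ∎

### 3.2 Max-Throughput Broadcasting

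**Theorem 3.2.** *From any fractional schedule $y$, one can compute deterministically in polynomial time*

*(a) a 1-speed schedule with throughput at least $\frac34\operatorname{val}(y)$, and*

*(b) a 2-speed schedule with throughput at least $\operatorname{val}(y)$.*

*In particular, weighted max-throughput broadcasting has a deterministic 3/4-approximation* ([7, Theorem 4.1]).

*Proof.* Let $A_r$, $B_r$ and $C_r$ be the windows containing the midpoint of $K_r$ in the grids $\mathbb Z$, $\mathbb Z+\frac12$ and $\frac12\mathbb Z$, respectively. We claim that

$$|K_r\cap C_r|\ge\tfrac12u_r,\qquad |K_r\cap A_r|+|K_r\cap B_r|\ge\tfrac32u_r.\tag{3.1}$$

If $C_r$ lies inside $K_r$, their overlap is $\frac12\ge\frac12u_r$. Otherwise $C_r$ reaches from the midpoint to an end of $K_r$, and so covers half of it. This proves the first inequality.

One of $A_r,B_r$ extends $C_r$ by $\frac12$ to the left, and the other extends it by $\frac12$ to the right. Their intersection is $C_r$, and their union covers $K_r$ because $u_r\le1$. The sum in (3.1) therefore equals $u_r+|K_r\cap C_r|$, which proves the second inequality.

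For (a), apply Lemma 3.1 with $c=1$ to the grids $\mathbb Z$ and $\mathbb Z+\frac12$. The two throughputs sum to at least $\frac32\operatorname{val}(y)$, so return the better schedule. For (b), apply the lemma with $c=2$ to the grid $\frac12\mathbb Z$. ∎

### 3.3 Minimum Average Delay Broadcasting

Now request $r$ has an arrival time $s_r\in\mathbb Z_{\ge0}$ and no deadline. It is served at the first slot $t>s_r$ in which $p_r$ is broadcast, with delay $t-s_r$. All requests must be served. Minimizing the weighted average delay is the same as minimizing the total weighted delay.

Take $T=\max_r s_r+|P|$. Some optimal 1-speed schedule finishes by time $T$, since after the last arrival no page needs to be sent twice and idle slots can be removed.

**Theorem 3.3** ([7, Theorem 4.2]). *One can compute deterministically in polynomial time a 2-speed schedule that serves all requests and whose total weighted delay is at most the optimum of the 1-speed linear relaxation. In particular, it is at most the delay of an optimal 1-speed schedule.*

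*Proof.* For a fractional schedule, or an integral schedule of any speed, put

$$u_{r,t}=\min\Bigl\{1,\sum_{s_r<t'\le t}y_{t'}^{p_r}\Bigr\}.$$

Call the schedule *complete* if $u_{r,T}=1$ for all $r$. Its total weighted delay is then

$$D(y)=\sum_r w_r\Bigl(1+\sum_{s_r<t<T}(1-u_{r,t})\Bigr).$$

The linear relaxation minimizes $D$ over complete fractional schedules. Let $y$ be an optimal solution.

Create a throughput instance as follows. For each of the $R$ requests $r$ and each $t$ with $s_r<t\le T$, request page $p_r$ during $(s_r,t]$. Give this request weight $w_r$ if $t<T$, and weight $M=1+T\sum_r w_r$ if $t=T$. Every complete schedule has value

$$RM+\sum_r w_r(T-s_r)-D\;\ge\;RM.\tag{3.2}$$

An incomplete integral schedule misses a request of weight $M$, so its throughput is less than $RM$.

Theorem 3.2(b) gives a 2-speed schedule with throughput at least $\operatorname{val}(y)\ge RM$. This schedule is therefore complete, and by (3.2) its delay is at most $D(y)$. ∎
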